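# How Much Can a Non-symmetric Machine Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-space in $\mathbb R^d$ is learned from $n$ noiseless examples. Their density is a continuous, sufficiently fast decaying function which is divided by $L\ge1$ on the negative side. As $n\to\infty$, the optimal mean generalization error is $(B+o(1))/n$ for almost every target whose boundary carries positive density. We prove that $B\ge1.47\,dL/(1+L)^2$ for every such distribution, and that the smallest possible $B$ is of order $(d+\log L)/L$. Among distributions whose density on the boundary is centrally symmetric, the smallest $B$ is $(1+o(1))(2d+\log L)/L$ as $L\to\infty$, uniformly in $d$.

## 1 Introduction

The generalization error of a learning machine is rarely known together with its leading constant. One exception is Feng's calculation [8] for uniform inputs on a line. With $t$ examples from each class, the support vector machine (SVM) has mean error $1/(4t)$, even when one class is $L$ times sparser than the other. Feng proposed a non-symmetric machine, which also uses the examples that are not support vectors, with the aim of reaching $1/(8t)$ for large $L$. He raised the questions of higher dimensions and of much faster machines. How much can any machine gain from the asymmetry, if we may also choose the most favourable input distribution?

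Earlier results do not answer this. Lower bounds of order $d/n$, with unspecified constants, are known for uniform, log-concave and $s$-concave inputs [14, 2, 3], and others have been derived from mutual information [15]. Amari [1] found the universal value $d/n$ for the entropic loss. However, the general passage from entropic loss to a lower bound on the error, due to Haussler, Kearns and Schapire [10], loses a logarithm. The optimal constant $0.442\,d$ of Opper and Haussler [16] (see [4] for the rigorous theory) concerns isotropic inputs in high dimension, without a jump. For densities with jumps, Poisson limits and the efficiency of Bayes rules are classical [12, 11, 7]. That theory identifies the optimal constant as a functional of a point process. To our knowledge, the range of this functional has not been bounded from below as a function of $d$ and $L$.

We obtain such bounds, together with an example which nearly attains them. Write the optimal error as $B/n$, where $n$ corresponds to $2t$, so that Feng's SVM has constant $1/2$. Throughout, $n\to\infty$ first and the assumptions of Section 2 are in force. Put
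$$\omega=\frac{L}{(1+L)^2},\qquad B_1(L)=\int_0^\infty\frac{dx}{Le^{x/L}+e^x}\le\frac{\log(1+L)}L. \tag{1}$$
Firstly, every distribution has $B\ge\max\{B_1(L),1.47\,\omega d\}$, and $B\ge0.392\,d$ when $L=1$. Secondly, there are distributions with $B$ arbitrarily close to $B_1(L)+2\omega(d-1)$. Thirdly, as $L\to\infty$ this example is optimal to first order among distributions with a centrally symmetric boundary density, and optimal within a factor $1.3$ among all distributions. Both of these statements hold uniformly in $d$.

As in [10], we compare the error with the entropic loss. The new step is to compare them after integrating across the boundary, where log-concavity of the posterior removes the logarithm.

## 2 Models

Fix $L\ge1$ and write $\beta=1/L$ and $b=1/(1+L)$, so that $\omega=b(1-b)$. Let $f$ be a continuous probability density on $\mathbb R^d$ with $f(x)\le C(1+|x|)^{-d-1}$. The target is a half-space $H$. Inputs are independent with density
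$$\frac{f(x)\,[I_H(x)+\beta I_{H^c}(x)]}{c(H)},$$
where $c(H)$ is the normalizing constant, and an input is labelled positive when it lies in $H$. Near the boundary, the non-symmetric model of [8] has this form with $d=1$ and $f$ constant.

A *machine* is any measurable, possibly randomized, rule which predicts the label of a new input from $n$ examples. It may know $f$ and $L$, and it need not output a half-space. Its mean generalization error is $e_n(H)$.

We call $H$ *regular* if $f$ does not vanish identically on $\partial H$. A regular target is *even* if the restriction of $f$ to $\partial H$ is centrally symmetric about some point. For Gaussian $f$, for example, every target is even. "Almost every target" refers to the natural measure on the set $S^{d-1}\times\mathbb R$ of half-spaces.

For regular $H$, choose orthogonal coordinates $x=(v,r)$ with $H=\{r\ge0\}$. If $H$ is even, put the origin at the centre of symmetry. Set $z=(1,v)\in\mathbb R^d$, and let $\nu_H$ be the law of $z$ when $v$ has density proportional to $f(v,0)$. Nearby half-spaces are $H_\theta=\{r\ge\theta\cdot z\}$, where $\theta=(\theta_0,\dots,\theta_{d-1})$. The coordinate vectors are denoted by $\mathbf e_0,\dots,\mathbf e_{d-1}$.

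Our second model describes the examples close to the boundary. Let $\nu$ be a finite measure on $\mathbb R^d$ with finite first moment, whose support spans $\mathbb R^d$. Take a Poisson process of positive points $(z,r)$ with intensity $\nu(dz)dr$ on $r>0$, and of negative points with intensity $\beta\nu(dz)dr$ on $r<0$. Expectation over this process is written $\langle\cdot\rangle$. Define
$$K=\{\theta:\ \theta\cdot z\le r\text{ at positive points},\ \ \theta\cdot z\ge r\text{ at negative points}\}.$$
This is a Poisson zero cell; such cells also arise in active ranking [6]. The *posterior* is the density
$$p_K(\theta)=\frac{e^{\theta\cdot m}I_K(\theta)}{Z(K)},\qquad m=(1-\beta)\int z\,d\nu,$$
where $Z(K)$ normalizes it. Given $K$, let $X_z=\theta\cdot z$ with $\theta\sim p_K$, and let $F_z$ be its distribution function.

For a bounded variable $X$ with distribution function $F$, and a function $g$ vanishing at $0$ and $1$, put $J[g](X)=\int g(F(r))\,dr$. We shall use
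$$t_a(u)=\min\Big\{\frac ua,\frac{1-u}{1-a}\Big\},\qquad T_a=J[t_a],\qquad A=J[-u\log u].$$
The error functional and the entropic functional are
$$N=J[\min\{u,\beta(1-u)\}]=b\,T_b,\qquad D(X)=A(X)+\beta A(-X).$$
Finally, set
$$B(\nu)=\Big\langle\int N(X_z)\,d\nu\Big\rangle,\qquad B(H)=B(\nu_H).$$

## 3 Generalization Errors: Optimal Constant and Symmetric Cases

We first show, for every $L$, that $B(H)$ is the optimal constant. This part follows the classical pattern of [12, 11, 7], and we prove it in the form we need.

**Lemma 1.**

*(i) The radius $R=\max_{\theta\in K}|\theta|$ has an exponential tail.*

*(ii) For every nonnegative or integrable functional $\Phi$,*
$$\langle\Phi(K)\rangle=\Big\langle\int\Phi(K-\theta)\,p_K(\theta)\,d\theta\Big\rangle .$$

*(iii) $B(\nu)$ depends only on the image $\hat\nu$ of $|z|\nu(dz)$ under $z\mapsto z/|z|$. It is continuous under weak convergence of $\hat\nu$ to a measure whose support spans $\mathbb R^d$.*

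*Proof.* (i) Each unit vector has a neighbourhood $U$ with the following property. For some $\eta>0$ and some bounded open set $E$ with $\nu(E)>0$, the product $\theta\cdot z$ has constant sign and modulus at least $\eta$ on $U\times E$. A single point with $z\in E$, and with $r$ of that sign and $|r|<\eta M$, excludes all of $MU$ from $K$. Such a point is absent with probability at most $e^{-\beta\eta\nu(E)M}$. Finitely many sets $U$ cover the sphere, and $K$ is convex and contains $0$. This proves (i). In particular, $K$ is almost surely a polytope with $0$ in its interior.

(ii) Let $P_\theta$ be the law of the labelled process after the shift $r\mapsto r+\theta\cdot z$, which moves $K$ to $K+\theta$. The intensities of $P_0$ and $P_\theta$ differ only between the two boundaries. Comparing the probabilities that this region is empty gives
$$I_{\{0\in K\}}\,dP_\theta=e^{\theta\cdot m}I_{\{\theta\in K\}}\,dP_0 .$$
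Since $Z(K+\theta)=e^{\theta\cdot m}Z(K)$, the right side of (ii) equals
$$\int E_\theta\frac{\Phi(K-\theta)I_{\{0\in K\}}}{Z(K)}\,d\theta=\int\langle\Phi(K)\,p_K(-\theta)\rangle\,d\theta=\langle\Phi(K)\rangle .$$

(iii) Dividing each point $(z,r)$ by $|z|$ replaces $\nu$ by $\hat\nu$ and preserves $K$ and $m$. Also $N(X_z)=|z|N(X_{z/|z|})$. This proves the first assertion.

If $\hat\nu_k\to\hat\nu$, build all the processes from the same arrival times, rescaled by the total masses, and from almost surely convergent directions. The cells then converge in Hausdorff distance and the posteriors in total variation. Hence $N(X_z)$, which is continuous in $z$, converges uniformly on the unit sphere. It is at most $2R$ there, and the bound in (i) is uniform for large $k$. So the expectations converge. ∎

**Theorem 1.** *There is a machine with $ne_n(H)\to B(H)$ for every regular $H$. For any machine,*
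$$\limsup_{n\to\infty}ne_n(H)\ge B(H)\quad\text{for almost every regular }H.$$
*Moreover, $B$ is continuous on the open set of regular targets. So no machine has a constant bounded by a number below $B(H)$ throughout a neighbourhood of a regular $H$.*

*Proof.* Given a prior density $\pi$, give each half-space $H'$ consistent with the sample the weight $\pi(H')c(H')^{-n-1}$. The Bayes machine labels $x$ positive if the total weight of those containing $x$ is at least $\beta$ times that of the others. If the total weight is zero, it uses any consistent half-space. This machine minimizes $\int e_n\pi$.

Suppose that $\pi$ is continuous and positive at $H$, or that it is uniform on a set having $H$ as a density point. We claim that the Bayes machine has $ne_n(H)\to B(H)$.

Multiply $r$ and $\theta$ by $n\lambda$, where $\lambda=\int f(v,0)\,dv/c(H)$. On each window $\{|r|\le M|z|\}$, the intensity of the rescaled sample converges in $L^1$ to that of the Poisson model with $\nu=\nu_H$. This follows by dominated convergence, because $|z|(1+|v|)^{-d-1}$ is integrable. We may therefore couple the two processes so that they agree on the window with probability tending to one. Dominated convergence also gives
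$$\big[c(H_{\theta/n\lambda})/c(H)\big]^{-n-1}\to e^{\theta\cdot m}$$
uniformly on bounded sets.

When the processes agree on the window and $R<M$, the consistent set is $K$, and the normalized weights tend to $p_K$ in $L^1$. The limiting prediction at $(z,r)$ is positive if $F_z(r)>b$ and negative if $F_z(r)<b$. Equality holds for just one $r$. Thus $n$ times the conditional error converges in law to
$$\Phi(K)=\iint\big[I_{\{r>0,\,F_z(r)<b\}}+\beta I_{\{r<0,\,F_z(r)>b\}}\big]\,dr\,d\nu .$$
Lemma 1(ii) gives $\langle\Phi(K)\rangle=B(H)$.

It remains to check uniform integrability. Let $R_n$ be the rescaled radius of the consistent set, taken to be infinite if that set leaves the chart. Consistent affine functions form a convex cone. The proof of Lemma 1(i) therefore gives $P(R_n>M)\le C'e^{-c'M}$ for $M\le c'n$. Since $n$ times the conditional error is at most $\min\{n,C'R_n\}$, the claim follows. An everywhere positive continuous prior now proves the first assertion.

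Suppose the second assertion fails. Then some machine satisfies $ne_n\le B-\eta$ for all $n\ge n_0$ on a bounded set $S$ of positive measure, on which we may assume $B$ bounded. By the claim and Fatou's lemma, the Bayes machine for the uniform prior on $S$ has $\liminf n\int_Se_n\ge\int_SB$. This contradicts its minimality.

Continuity follows from Lemma 1(iii) and dominated convergence. ∎

The next identity is Amari's law [1] in the Poisson model, with a jump allowed.

**Lemma 2.** $\big\langle\int D(X_z)\,d\nu\big\rangle=d.$

*Proof.* Let $\bar\theta$ be the posterior mean. The divergence theorem for the field $\theta e^{\theta\cdot m}$ on $K$ gives
$$d+\bar\theta\cdot m=\sum_{(z,r)}\frac{|r|}{|z|\,Z(K)}\int_{K\cap\{\theta\cdot z=r\}}e^{\theta\cdot m}\,dS .$$
By Lemma 1(ii), $\langle\bar\theta\rangle=0$.

The Mecke formula [13] evaluates the mean of a sum over Poisson points by inserting one point and integrating against the intensity. Inserting a positive point $(z,r)$ changes $Z$ into $ZF_z(r)$, and inserting a negative one changes it into $Z(1-F_z(r))$. In both cases the surface integral is $|z|ZF_z'(r)$. Hence
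$$d=\Big\langle\int\Big[\int_0^\infty\frac{rF_z'(r)}{F_z(r)}\,dr+\beta\int_{-\infty}^0\frac{|r|F_z'(r)}{1-F_z(r)}\,dr\Big]d\nu\Big\rangle .$$
Apply Lemma 1(ii) again. The posterior mean of $(r-X_z)_+$ is $\int_{-\infty}^rF_z$, so the first inner integral may be replaced by
$$\int\frac{F_z'(r)}{F_z(r)}\int_{-\infty}^rF_z(x)\,dx\,dr=-\int F_z(x)\log F_z(x)\,dx=A(X_z).$$
In the same way, the second may be replaced by $A(-X_z)$. ∎

The posterior is log-concave, and by Prékopa's theorem [17] so are its marginals. From now on, $X$ denotes a bounded variable with a log-concave density, $Q$ its quantile function, and $w=Q'$. Then
$$J[g](X)=\int_0^1g(u)\,w(u)\,du. \tag{2}$$
The positive function $1/w=F'\circ Q$ is concave, because its derivative is $(\log F')'\circ Q$ (see [5]). Consequently
$$w\text{ is convex},\qquad uw(u)\text{ is nondecreasing},\qquad(1-u)w(u)\text{ is nonincreasing}. \tag{3}$$
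In particular,
$$\frac{w(1/2)}2\le w(u)\le\frac{w(1/2)}{2\min\{u,1-u\}} . \tag{4}$$
We write $\tilde w(u)=w(u)+w(1-u)$ and $h(u)=-u\log u-(1-u)\log(1-u)$.

**Theorem 2.** *If $L=1$, then $B(H)\ge0.392\,d$ for every regular $H$.*

*Proof.* Here $N=\int_0^{1/2}u\tilde w$ and $D=\int_0^{1/2}h\tilde w$. By (3), $u\tilde w$ is nondecreasing, while $h(u)/u$ decreases. Chebyshev's integral inequality gives
$$D\le2N\int_0^{1/2}\frac{h(u)}u\,du=\Big(\frac{\pi^2}6+2\log2-\log^22\Big)N<2.551\,N .$$
Lemma 2 completes the proof. ∎

Without a jump, then, no choice of machine and of input density in our model brings the constant per dimension more than 22% below Feng's value $1/2$.

## 4 Generalization Errors: Non-symmetric Cases

We begin by evaluating $B$ for $d=1$. Let $L>1$ and $\gamma=1-\beta$. The cell is an interval whose length $x$ is a sum of independent exponential variables of rates $1$ and $\beta$. So $x$ has density $\beta e^{-x}(e^{\gamma x}-1)/\gamma$.

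At distance $r$ from the left end, the posterior distribution function is $(e^{\gamma r}-1)/(e^{\gamma x}-1)$. It equals $b$ at the point $s=s(x)$ given by $(1+\beta)e^{\gamma s}=1+\beta e^{\gamma x}$. Integrating on each side of $s$, we find
$$(e^{\gamma x}-1)\,N=\beta e^{\gamma x}(x-s)-s .$$
Since $s'=\beta e^{\gamma x}/(1+\beta e^{\gamma x})$, integration by parts yields
$$B=\frac\beta\gamma\int_0^\infty\big[\beta e^{-\beta x}(x-s)-e^{-x}s\big]dx=\frac\beta\gamma\int_0^\infty\big[e^{-\beta x}(1-s')-e^{-x}s'\big]dx=B_1(L). \tag{5}$$
For $L=1$ we have $N=x/4$, and $B=1/2=B_1(1)$.

The value $1/(8t)+1/(8tL)$ in [8] corresponds to the constant $(1+1/L)/4$. It is obtained there by rescaling one support vector about the true boundary. At $L=2$ it equals $3/8$, whereas $B_1(2)=1-\frac12\log3>0.45$. In our sampling model no machine attains it on a set of regular targets of positive measure. For large $L$, on the other hand, (1) shows that it can be beaten by an unbounded factor.

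Higher dimensions require the following inequality.

**Lemma 3.** *For every $a\in(0,1)$,*
$$T_a(X)\ge1.47\,[(1-a)A(X)+aA(-X)].$$

*Proof.* Put
$$g(u)=t_a(u)+1.47\,[(1-a)u\log u+a(1-u)\log(1-u)].$$
By (2), we must show that $\int gw\ge0$. The function $g$ is convex on $[0,a]$ and on $[a,1]$. It vanishes at $0$ and $1$ and is negative near these points, and $g(a)\ge1-1.47/e>0$. So there are $u_1<a<u_2$ such that $g\ge0$ on $[u_1,u_2]$ and $g\le0$ elsewhere. Set
$$w^*(u)=\max\Big\{\frac{u_1w(u_1)}u,\ \frac{(1-u_2)w(u_2)}{1-u}\Big\}.$$
By (3), $w\ge w^*$ on $[u_1,u_2]$ and $w\le w^*$ elsewhere. Hence $gw\ge gw^*$. Since $w^*$ is a positive multiple of $1/t_c$ for some $c\in(0,1)$, it suffices to treat $w=1/t_c$. Reflecting $u\mapsto1-u$ if necessary, we may assume $y=c-a\ge0$.

We use $x\log x-x+1\ge3(x-1)^2/(2x+4)$, familiar from the proof of Pinsker's inequality, and $(1+2a)(1-a)\le9/8$. Direct integration then gives
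$$\int_0^1\frac{t_a}{t_c}=1+\frac{c\log(c/a)-c+a}{1-a}\ge1+\frac{3y^2}{2(c+2a)(1-a)}\ge1+\frac43y^2 . \tag{6}$$

Next let $P(c)=\int_0^1(-u\log u)/t_c(u)\,du$. We have $P(1)=P'(1)=1$ and $P''(c)=-\log c/(1-c)$. Therefore
$$P(1-x)=1-x+\sum_{j\ge1}\frac{x^{j+1}}{j^2(j+1)}\le1-x+\frac{x^2}2+0.145\,x^3,$$
because the coefficients in the sum add up to $\pi^2/6-1<0.645$. With $q=c(1-c)\le1/4$, it follows that
$$(1-c)P(c)+cP(1-c)\le0.645-0.08\,q+0.29\,q^2\le0.645 .$$
The difference $P(c)-P(1-c)$ has derivative $2-\sum_j(c^j+(1-c)^j)/j^2>0$. It is thus at most its value at $c=1$, which is $2-\pi^2/6<0.3551$. Hence
$$(1-a)P(c)+aP(1-c)\le0.645+0.3551\,y . \tag{7}$$
By (6) and (7),
$$\int_0^1\frac g{t_c}\ge\frac43y^2-0.522\,y+0.05185 .$$
This quadratic has negative discriminant, so it is positive. ∎

**Theorem 3.** *For all $d\ge1$, $L\ge1$ and every regular $H$,*
$$B(H)\ge\max\{B_1(L),\ 1.47\,\omega d\}.$$

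*Proof.* Lemma 3 with $a=b$ says that $N\ge1.47\,\omega D$. Lemma 2 then gives the second bound.

For the first, note that $N$ is concave in the law of its argument. So conditioning on $\theta_1,\dots,\theta_{d-1}$ can only decrease $N(X_z)$ on average. Up to translation, the conditional law of $X_z$ is the one-dimensional posterior on the chord of $K$ through $\theta$ parallel to $\mathbf e_0$. By Lemma 1(ii), the length of this chord has the same law as that of the chord through $0$. The latter is a sum of independent exponential variables of rates $1$ and $\beta$, so (5) applies. ∎

For even targets the number $1.47$ can be raised almost to $2$. The reason is that opposite points of the boundary see nearly opposite marginals, and for such a pair the uniform law is almost extremal.

**Lemma 4.** *Let $0<a\le1/4$ and $u_0=e^{-(1-a)/(2a)}$. Then*
$$T_a(X)+T_a(-X)\ge2(1-2u_0)\,[A(X)+A(-X)].$$

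*Proof.* On $[0,1/2]$ put
$$g(u)=t_a(u)+t_a(1-u)-2h(u)=\frac{\min\{u/a,1\}}{1-a}-2h(u).$$
Its integral over $[0,1/2]$ is zero, and we need a lower bound for $\int_0^{1/2}g\tilde w$.

We have $h(u)\le u(1-\log u)$ and $1/(a(1-a))\ge2-2\log u_0$. So $g(u)\ge2u\log(u/u_0)$ on $(0,a]$, and $u_0\le a$. On $[a,1/2]$ the function $g$ decreases, and $g(1/2)\le4/3-2\log2<0$. Thus for some $u_*\in[a,1/2)$ we have $g\ge0$ on $[u_0,u_*]$ and $g\le0$ on $[u_*,1/2]$.

Being convex and symmetric, $\tilde w$ is nonincreasing on $(0,1/2]$. By (4), it is at most $w(1/2)/u$ there. Therefore
$$\int_0^{1/2}g\tilde w=\int_0^{1/2}g\,[\tilde w-\tilde w(u_*)]\ge-2w(1/2)\int_0^{u_0}\log\frac{u_0}u\,du=-2u_0\,w(1/2).$$
Finally, $\tilde w\ge2w(1/2)$ gives $A(X)+A(-X)=\int_0^{1/2}h\tilde w\ge w(1/2)/2$. ∎

Now let $H$ be even and $L\ge3$. Then $\nu_H$ is invariant under $z=(1,v)\mapsto\bar z=(1,-v)$, and $m=(1-\beta)\mathbf e_0$. We use the following published result [9]: if $\theta$ has a log-concave density $p$ on $\mathbb R^d$, then $\operatorname{var}(\log p(\theta))\le d$. Applied to $p_K$, it gives $\operatorname{var}(2\theta_0)\le4d/(1-\beta)^2\le9d$.

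We have $X_{\bar z}=-X_z+2\theta_0$. The functional $J[g]=-\int g'Q$ is translation invariant, and the $L^2$ distance between two quantile functions is at most that between the corresponding variables. Hence
$$\big|J[g](X_{\bar z})-J[g](-X_z)\big|\le3\sqrt d\,\|g'\|_2 . \tag{8}$$

**Theorem 4.** *If $H$ is even and $L\ge3$, then*
$$B(H)\ge2(1-2e^{-L/2})\,\omega d-3\sqrt{d/L}.$$

*Proof.* Put $\kappa=2(1-2e^{-L/2})\omega$. Lemma 4 with $a=b$ reads
$$N(X)+N(-X)\ge\kappa\,[D(X)+D(-X)].$$
The norm $\|g'\|_2$ equals $\sqrt\beta$ for $N$ and is at most $1+\beta$ for $D$. Take $X=X_z$, replace $-X_z$ by $X_{\bar z}$ using (8), and average. By Lemma 2,
$$2B(H)+3\sqrt{\beta d}\ge\kappa\,[2d-3(1+\beta)\sqrt d\,].$$
The result follows because $\kappa(1+\beta)\le2\beta/(1+\beta)\le\sqrt\beta$. ∎

The two bounds of Theorem 3 come from different parts of the posterior. The logarithm comes from its lower tail, and the term in $d$ from its bulk. For large $L$ they can therefore be added.

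**Theorem 5.** *As $L\to\infty$, uniformly in $d$, $f$ and regular $H$,*
$$B(H)\ge(1-o(1))\,\frac{\log L+d/\zeta}{L},\qquad\zeta=\frac{\pi^2}6-1,\quad\frac1\zeta>1.55 .$$
*For even $H$, the term $d/\zeta$ can be replaced by $2d$.*

*Proof.* Put $\delta=(\log L)^{-1/2}$. All error terms below are uniform in $d$, $f$ and $H$. For large $L$,
$$\min\{Lu,1-u\}\ge(1-\delta)\,t_\delta(u)+(1-2\delta)\,I_{[\beta,\,2\delta^2]}(u).$$
Writing $Q_z$ for the quantile function of $X_z$, we deduce from (2) that
$$L\,N(X_z)\ge(1-\delta)\,T_\delta(X_z)+(1-2\delta)\,[Q_z(2\delta^2)-Q_z(\beta)]. \tag{9}$$

Consider the last term first. Let $s=\log(\delta^2L)=(1-o(1))\log L$, and let $\eta$ be the posterior probability that $\theta-s\mathbf e_0\notin K$. By Lemma 1(ii),
$$\langle\eta\rangle=P(-s\mathbf e_0\notin K)\le\beta s .$$
So $\eta\le\delta^2$ with probability $1-o(1)$. A shift by $-s\mathbf e_0$ which stays in $K$ lowers $X_z$ by $s$ and multiplies the density by at least $e^{-s}$. Hence
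$$F_z(r-s)\ge e^{-s}\,(F_z(r)-\eta).$$
If $\eta\le\delta^2$ and $r=Q_z(2\delta^2)$, the right side is at least $\beta$, and thus $Q_z(2\delta^2)-Q_z(\beta)\ge s$. In all cases this difference is nonnegative. Now (9) gives
$$L\,B(H)\ge(1-o(1))\Big[\log L+\Big\langle\int T_\delta(X_z)\,d\nu_H\Big\rangle\Big]. \tag{10}$$

By (4), $A(X)\ge w(1/2)/8$ and $A(-X)=O(w(1/2))$. So $D=(1+O(\beta))A$, and Lemma 2 gives
$$\Big\langle\int A(X_z)\,d\nu_H\Big\rangle=(1-o(1))\,d. \tag{11}$$
Again by (4), the interval $(0,\delta)$ contributes only $o(1)A(X)$ to the integral (2) for $A(X)$.

The function $-u\log u/(1-u)$ is increasing and has integral $\zeta$ over $(0,1)$, while $(1-u)w$ is nonincreasing. By Chebyshev's integral inequality,
$$(1-o(1))A(X)\le\int_\delta^1(-u\log u)\,w\le\frac\zeta{1-\delta}\int_\delta^1(1-u)\,w\le\zeta\,T_\delta(X).$$
Together with (10) and (11), this proves the first assertion.

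If $H$ is even, apply instead Lemma 4 with $a=\delta$, followed by (8) and (11). Since $\|t_\delta'\|_2^2\le2/\delta$, we obtain
$$\Big\langle\int T_\delta(X_z)\,d\nu_H\Big\rangle\ge(2-o(1))\,d-O\big(\sqrt d\,(\log L)^{1/4}\big).$$
The last term is $o(d+\log L)$, because $2\sqrt{d\log L}\le d+\log L$. Substituting in (10) finishes the proof. ∎

## 5 A Nearly Optimal Non-symmetric Distribution

With $d$ independent copies of the one-dimensional problem, the constant would be $dB_1(L)$, and the factor $\log L$ would be paid $d$ times. It is possible to pay it only once. The dense class can bound the *offset* of the hyperplane from one side only, but it can bound each *slope* from both sides. The construction has three steps.

1. Place a cluster of unit mass at the origin of the boundary.
2. Along each of the $d-1$ axes of the boundary, place two satellites of small mass $\eta$ at the positions $\pm1/\eta$.
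3. Replace every point mass by a narrow symmetric continuous bump, multiply by a bump in $r$ which is positive at $0$, and normalize.

**Theorem 6.** *For every $d\ge1$ and $L\ge1$ there are continuous, compactly supported densities $f$ with an even target $H$ for which $B(H)$ is arbitrarily close to*
$$B_1(L)+2\omega(d-1).$$

*Proof.* Multiplying $\nu$ by a constant merely dilates the Poisson model and leaves $B$ unchanged, so normalization is immaterial. By Lemma 1(iii), the smoothing in step 3 has an arbitrarily small effect.

By the same lemma, a satellite of mass $\eta$ at $z=\mathbf e_0\pm\mathbf e_j/\eta$ is equivalent to a unit mass at $\eta\mathbf e_0\pm\mathbf e_j$. As $\eta\to0$, the constant therefore tends to $B(\nu)$, where $\nu$ has unit masses at $\mathbf e_0$ and at $\pm\mathbf e_1,\dots,\pm\mathbf e_{d-1}$.

For this measure $K$ is a box and $m=(1-\beta)\mathbf e_0$, so the posterior is a product. The atom $\mathbf e_0$ contributes $B_1(L)$ by (5). For $j\ge1$, the coordinate $\theta_j$ is constrained from each side at rate $1+\beta$. It is thus uniform on an interval of mean length $2/(1+\beta)$. A uniform variable on an interval of length $x$ has $N=bx/2$. The two atoms $\pm\mathbf e_j$ together contribute $2b/(1+\beta)=2\omega$. ∎

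Let $B^*(d,L)$ be the infimum of $B(H)$ over all admissible $f$ and regular $H$. Let $B^*_{\rm even}(d,L)$ be the same infimum restricted to even targets. Combining (1) with Theorems 3–6, we reach the main conclusion.

**Theorem 7.** *For all $d\ge1$ and $L\ge1$,*
$$\max\{B_1(L),\,1.47\,\omega d\}\le B^*(d,L)\le B^*_{\rm even}(d,L)\le B_1(L)+2\omega(d-1).$$
*For fixed $L\ge3$, every limit point of $B^*_{\rm even}(d,L)/(2\omega d)$ as $d\to\infty$ lies in $[1-2e^{-L/2},\,1]$. As $L\to\infty$, uniformly in $d$,*
$$B^*_{\rm even}(d,L)=(1+o(1))\,\frac{2d+\log L}L,\qquad B^*(d,L)\ge(1-o(1))\,\frac{1.55\,d+\log L}L .$$
*In particular, $B^*(d,L)$ lies between two absolute positive multiples of $(d+\log L)/L$.*

At $L=10$, for instance, the best constant per dimension for even targets in high dimension is determined to within 1.4%.

## 6 Discussion

Asymmetry between the classes is worth much more than the factor two sought in [8], and Theorem 7 measures how much. For the most favourable inputs, a large density ratio $L$ reduces the cost of each slope parameter from $1/2$ to about $2/L$, and the cost of the offset to about $(\log L)/L$. The following points remain unsettled.

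- The coefficient $2$ is proved optimal only for even targets and large $L$. For general targets our bounds leave the interval from $1/\zeta\approx1.55$ to $2$.
- For $L=1$ we prove the lower bound $0.392\,d$. We do not know whether any input distribution does better than the isotropic value $0.442\,d$ of [16].
- The limit in $n$ is taken with $d$, $L$ and $f$ fixed, and we give no rate of convergence.
- The machine which attains $B$ uses $f$ and $L$. Granting this knowledge strengthens the lower bounds, but we have not studied the cost of estimating it from the examples.

## References

1. Amari, S. (1993) A universal theorem on learning curves. *Neural Networks* **6**, 161–166.
2. Balcan, M.-F., and Long, P.M. (2013) Active and passive learning of linear separators under log-concave distributions. *COLT*; arXiv:1211.1082.
3. Balcan, M.-F., and Zhang, H. (2017) Sample and computationally efficient learning algorithms under s-concave distributions. arXiv:1703.07758.
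4. Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**, 5451–5460.
5. Bobkov, S. (1996) Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24**, 35–48.
6. Bodini, O. (2026) The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the O(d log n) bound. arXiv:2612.05600.
7. Chernozhukov, V., and Hong, H. (2004) Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72**, 1445–1480.
8. Feng, J. (2001) Non-symmetric support vector machines. *IWANN 2001*, LNCS **2084**, 418–426.
9. Fradelizi, M., Madiman, M., and Wang, L. (2016) Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, Birkhäuser, 45–60.
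10. Haussler, D., Kearns, M., and Schapire, R.E. (1994) Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* **14**, 83–113.
11. Hirano, K., and Porter, J.R. (2003) Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* **71**, 1307–1338.
12. Ibragimov, I.A., and Has'minskii, R.Z. (1981) *Statistical Estimation: Asymptotic Theory*. Springer, New York.
13. Last, G., and Penrose, M. (2018) *Lectures on the Poisson Process*. Cambridge University Press.
14. Long, P.M. (1995) On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks* **6**, 1556–1559.
15. Nokleby, M., and Beirami, A. (2021) Information-theoretic Bayes risk lower bounds for realizable models. arXiv:2111.04579.
16. Opper, M., and Haussler, D. (1991) Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.* **66**, 2677–2680.
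17. Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.
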